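# The Power and Limits of Macro Plans with Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan can be exponentially longer than the instance it solves, and macros are the standard way of writing such a plan down. Ordinary macros are known to be insufficient in general, but they cannot take arguments. We determine which kind of argument is needed. Our main result concerns first-order macros, whose arguments are action sequences that may be copied, reordered and discarded. For some constant $c>0$, there is an infinite family of solvable STRIPS instances for which every first-order macro plan has size at least $2^{n^c}$, where $n$ is the instance size. This bound uses no complexity-theoretic assumption, and it holds although the plans have polynomial random-access representations. In contrast, if an argument may be the name of a macro, then every solvable STRIPS instance has a polynomial-size macro plan that expands to an optimal plan. The price is that finding even the first action of such a macro plan is **PSPACE**-hard. For first-order macro plans, we show that action $i$ can be found in time polynomial in the size and in $\log i$, and that verification against a STRIPS instance is co**NP**-complete.

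## 1. Introduction

Giving a name to a recurring piece of text is one of the simplest forms of compression. In planning, such names are called macros, and a hierarchy of macros can describe an exponentially long plan in polynomial space. Giménez and Jonsson (2008) proved that this is always possible for the class 3S, and Jonsson (2009) did the same for several other classes.

Bäckström and Jonsson (2012) asked whether long plans can always be compressed, by macros or by other means. They showed that polynomial-size macro plans give efficient random access to their actions. They also showed that some solvable STRIPS instances have no compact representation with such access, unless the polynomial hierarchy collapses. Liberatore (2005) obtained related conditional results for representations by circuits.

The macros in these results have no parameters, whereas the usual recursive description of the Towers of Hanoi does. Parameters can matter a great deal. The definitions

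$$F_0(x)=x,\qquad F_{i+1}(x)=F_i(xa)\,F_i(xb)$$

make $F_n$, applied to the empty sequence, list all $2^n$ sequences of length $n$ over $\{a,b\}$. An ordinary macro system of size $s$ produces at most $sn$ different contiguous subsequences of length $n$ (Charikar et al., 2005), so it needs size $2^n/n$ for this list. Macros with parameters are thus exponentially more succinct, and the standard lower-bound argument fails for them. Counting descriptions does not help either, since a macro plan is allowed to be much larger than the instance that determines it.

This leaves the question whether parameters make macros sufficient for all instances. We answer it without complexity-theoretic assumptions. Parameters that stand for action sequences do not suffice, however they are copied and nested. Parameters that stand for macros do suffice. The negative result is the main contribution, while the positive one is a short adaptation of a known encoding. An unconditional negative result for all random-access representations would imply $\mathbf{PSPACE}\not\subseteq\mathbf{P/poly}$, so our proof has to use the particular structure of macros.

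Section 2 defines the two kinds of macros. Section 3 proves the lower bound for first-order macros. Section 4 shows that these macros still permit efficient random access, and determines the complexity of verifying them. Both results yield further lower bounds. Section 5 shows that second-order macros can represent an optimal plan for every solvable instance. Section 6 discusses related formalisms and open questions.

## 2. Preliminaries

We first fix the notation for planning, then define macros with parameters, and finally describe how a first-order system is evaluated.

### 2.1 Words and Planning

Sequences are written as words, and $\varepsilon$ is the empty word. A *factor* of a word is a contiguous part of it. A *subsequence* need not be contiguous.

A STRIPS instance $\boldsymbol p=\langle V,A,I,G\rangle$ has a set $V$ of atoms, a set $A$ of actions, an initial state $I\subseteq V$ and a consistent set $G$ of goal literals. We write $a\colon X\Rightarrow Y$ for an action with precondition $X$ and postcondition $Y$, both consistent sets of literals. The action is applicable when $X$ holds. It makes $Y$ true and leaves all other atoms unchanged. A *plan* is a word over $A$ that can be executed from $I$ and ends in a state satisfying $G$. It is *optimal* if no plan is shorter.

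Following Bäckström and Jonsson (2012), a *polynomial* CRAR for a plan is a program that returns action $i$ on input $i$, and whose size and running time are polynomial in the instance size.

### 2.2 Macros with Parameters

**Definition 1.** The *built-in macros* are $\varepsilon$ and the actions, which have no parameters, and $\mathrm{cat}(x,y)$, whose value is $xy$. A *first-order macro system* is a list of definitions

$$M(x_1,\dots,x_r)=e .$$

The *body* $e$ is a term formed from the parameters $x_1,\dots,x_r$, built-in macros and earlier macros. Parameters range over action sequences. The last macro has no parameters, and its value is the *expansion* of the system. The *size* of the system is the total number of occurrences of macro names and parameters in it. The system is *ordinary* if no defined macro has parameters. It is a *macro plan* for $\boldsymbol p$ if its expansion is a plan for $\boldsymbol p$.

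We write $ee'$ for $\mathrm{cat}(e,e')$. There is no bound on the number of parameters or on how often each is used. The expansion may have doubly exponential length, as is shown by $D_0(x)=xx$ and $D_{i+1}(x)=D_i(D_i(x))$.

**Definition 2.** A *second-order macro system* may also have *macro parameters*. A macro parameter $F$ can be applied to a term $e$, giving the term $F(e)$. The argument supplied for a macro parameter is either another macro parameter or the name of an earlier macro whose only parameter is an action sequence.

### 2.3 Patterns and Calls

Consider a first-order system. The *pattern* $W_M$ of a macro $M$ is the word obtained by evaluating $M$ with its parameters treated as letters. The parameters and actions in a pattern are its *symbols*. The value of $M(v_1,\dots,v_r)$ is $\sigma(W_M)$, where the substitution $\sigma$ replaces each $x_j$ by $v_j$ and fixes all actions.

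A system is *reduced* if every parameter of every macro occurs in the pattern of that macro. We can reduce a system by treating its definitions in order, deleting each parameter that does not occur in the body, together with the corresponding arguments in later bodies. This takes polynomial time and does not increase the size.

A *call* consists of a macro and a tuple of words, its arguments. The *call tree* has the call of the last macro as its root. A call of a defined macro has one child for each occurrence of a macro name in the body, with the arguments that this occurrence receives when the body is evaluated. Calls of built-in macros are leaves. We only consider calls in this tree. If the system has size $s$, then a call has at most $s$ children, a branch has at most $s+1$ calls, and the pattern of a defined macro has at most $s$ different symbols.

A nonempty word is *new* at a call if it is a factor of the value but not of any argument.

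**Lemma 3.** *The following hold in a reduced first-order system.*

1. *Each argument of a call is a factor of its value, and the value is a factor of the expansion.*
2. *A word that is new at a call of a defined macro is new at some child of that call.*

*Proof.* Every parameter occurs in the pattern, so each argument is a factor of the value. Applying this along the paths of a body shows that the value of a child is a factor of the value of its parent. This proves (1). For (2), take a lowest node of the body whose value contains the word. This node is not a parameter, and none of its arguments contains the word. □

## 3. Representing Plans with First-Order Macros

Our main result is that first-order macros cannot represent all plans compactly, even when the plans are easy to compute.

**Theorem 4.** *There are* STRIPS *instances $\boldsymbol p_1,\boldsymbol p_2,\dots$ with the following properties.*

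1. *The instance $\boldsymbol p_t$ can be computed in time polynomial in $t$.*
2. *It has exactly one plan, and this plan has a polynomial* CRAR.
3. *For all sufficiently large $t$, every first-order macro plan for $\boldsymbol p_t$ has size greater than $2^t$.*

By property 1, the bound is at least $2^{n^c}$ for a constant $c>0$, where $n$ is the size of $\boldsymbol p_t$.

The plan will list the independent sets of every graph on a certain set of actions, repeating each set many times. Two adjacent vertices can then alternate only rarely in the part that belongs to their graph. If two symbols alternate often in a pattern, then so do the actions substituted for them, whatever the arguments are. A small system has few patterns, and we will find a graph that none of them can serve.

**Construction 5.** Given $t$, let

$$q=t^4,\qquad B=2^{4t+q},\qquad R=4B\cdot 2^{tq}.$$

Let $\Sigma=\{c_1,\dots,c_q\}$, and let $\square,\sharp,0,1$ be four further letters.

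For a graph $\Gamma$ on $\Sigma$ and a set $U\subseteq\Sigma$, the *period* of $(\Gamma,U)$ is a word of length $q$. Its $j$th letter is $c_j$ if $U$ is independent in $\Gamma$ and $c_j\in U$, and is $\square$ otherwise. The *run* of $(\Gamma,U)$ consists of $R$ copies of the period. A *block* is a header followed by a run.

The word $z_\Gamma$ consists of $B$ blocks. Their runs go through the pairs $(\Gamma,U)$ for all $2^q$ sets $U$, in a fixed order, $2^{4t}$ times. The word $z$ is the concatenation of the words $z_\Gamma$ for all graphs on $\Sigma$, ordered by their adjacency matrices. The *header* of a block is $\sharp\beta\sharp$, where $\beta$ is the serial number of the block in $z$, written in binary with a fixed number of digits.

Each header occurs exactly once in $z$, and headers do not overlap. All blocks have the same length, and $\log|z|=O(q^2)$. The letter at a given position is therefore computable in time polynomial in $t$.

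**Construction 6.** Take a Boolean circuit of fan-in at most two, computable in time polynomial in $t$, whose inputs $x_1,\dots,x_m$ encode a position in $z$, counted from zero. Let its gates be $g_1,\dots,g_r$ in topological order. For each letter $c$, one gate $\mathit{out}_c$ tells whether the position holds $c$. One gate $\mathit{last}$ tells whether the position is the final one.

The instance $\boldsymbol p_t$ has an atom for each input and each gate, and atoms $f_1,\dots,f_{r+2}$. Its initial state is $\{f_1\}$ and its goal is $\{f_{r+2},\mathit{last}\}$. It has the following actions.

- For each gate $g_j$ and each assignment $X$ to the inputs of that gate, there is an action $\{f_j\}\cup X\Rightarrow\{\overline{f_j},f_{j+1},\ell\}$, where the literal $\ell$ gives the resulting value of $g_j$.
- For each letter $c$, there is an action $c\colon\{f_{r+1},\mathit{out}_c\}\Rightarrow\{\overline{f_{r+1}},f_{r+2}\}$.
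- For $1\le i\le m$, there is an action
$$\{f_{r+2},\overline{\mathit{last}},\overline{x_i},x_{i-1},\dots,x_1\}\Rightarrow\{\overline{f_{r+2}},f_1,x_i,\overline{x_{i-1}},\dots,\overline{x_1}\}.$$

For the next three lemmas, let $t$ be sufficiently large, and suppose that $z$ is the expansion of a reduced first-order system of size $s\le2^t$.

A *segment* is a factor of the pattern of a defined macro, delimited on each side either by an end of the pattern or by a parameter that occurs only once in the pattern. There are at most $(s+1)^3$ segments. We first show that every graph is served by one of them.

**Lemma 7.** *For every graph $\Gamma$ on $\Sigma$, there are a segment $W$ and a substitution $\sigma$ such that*

1. *$\sigma(W)$ is a factor of $z_\Gamma$,*
2. *$\sigma(W)$ contains the run of $(\Gamma,U)$ for every $U\subseteq\Sigma$, and*
3. *for every symbol $x$ of $W$, the word $\sigma(x)$ contains no header.*

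*Proof.* Call an argument of a call *large* if it contains a header. The corresponding parameter occurs exactly once in the pattern, since the value of the call is a factor of $z$. Cutting out the large arguments divides the value into at most $s+1$ *pieces*. For a defined macro, each piece has the form $\sigma(W)$ for a segment $W$, and satisfies (3).

Every header inside a piece is new at the call. Conversely, a header that is new at the call either lies inside a piece or crosses one of the at most $2s$ ends of large arguments. A piece of a built-in call contains at most one header.

Number the headers of $z_\Gamma$ from $1$ to $B$, and count only these headers from now on. Call a piece *left* if it contains header $1$, *right* if it contains header $B$, and *inner* otherwise. An inner piece with more than $2^q$ headers is a factor of $z_\Gamma$ and contains $2^q$ consecutive blocks, so it satisfies the lemma. Suppose that there is no such piece.

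Put $D=4s^22^q$. Then $B>2(s+1)D$. We claim that a left or right piece of a call of height $h$ contains at most $hD$ headers, where leaves have height $1$. This holds for built-in calls.

Consider a left piece of a call of a defined macro, of height $h$. Each of its headers is new at some child, by Lemma 3. By induction, the left pieces of the children contain only headers numbered at most $(h-1)D$. Their right pieces contain only headers numbered above $B-(h-1)D$. The number of other headers that are new at children is at most

$$s\bigl((s+1)2^q+2s\bigr)\le D .$$

If our piece had more than $hD$ headers, then it would contain those numbered $(h-1)D+1,\dots,hD+1$. Since $h\le s+1$, none of these $D+1$ headers lies in a left or right piece of a child. This is impossible. Right pieces are symmetric, so the claim holds.

The root has no arguments, so its only piece is $z$. This piece contains $B>(s+1)D$ headers, which contradicts the claim. □

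The next definition records what a segment imposes on all of its substitution instances.

**Definition 8.** Let $W$ be a segment. A *token* is a pair $(c,x)$ of a letter $c\in\Sigma$ and a symbol $x$ of $W$. Two tokens $(c,x)$ and $(c',y)$ with $c\ne c'$ are *compatible* if $(xy)^B$ or $(yx)^B$ is a subsequence of $W$, and *incompatible* otherwise. The case $x=y$ is allowed.

A *selection* is a set of tokens with distinct letters. It is *dense* if it has at least $q/2$ tokens and at least half of its pairs are compatible.

These notions depend on neither a graph nor a substitution. We can therefore choose a graph against all segments at once.

**Lemma 9.** *There is a graph $\Gamma$ on $\Sigma$, of maximum degree at most $40t$, such that every dense selection for every segment contains two compatible tokens whose letters are adjacent in $\Gamma$.*

*Proof.* Include each edge independently with probability $20t/q$. By the Chernoff bound, the probability that some degree exceeds $40t$ is at most $qe^{-20t/3}$, which tends to zero.

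A dense selection has at least $\frac14\cdot\frac q2(\frac q2-1)\ge q^2/20$ compatible pairs, and these give distinct pairs of letters. The probability that none of them is an edge is at most $e^{-tq}$. The number of ways to choose a segment and a selection is at most

$$(s+1)^{q+3}\le2^{(t+1)(q+3)}=o(e^{tq}).$$

Both requirements thus hold with probability tending to one. □

Fix this graph $\Gamma$, and let $W$ and $\sigma$ be given by Lemma 7. A token $(c,x)$ is *true* if $c$ occurs in $\sigma(x)$. A set $U\subseteq\Sigma$ is *realised* if it is the set of letters of a selection whose tokens are true and pairwise compatible.

**Lemma 10.** *No dense selection consists of true tokens. Furthermore, all but at most $2s$ independent sets of $\Gamma$ are realised.*

*Proof.* Let $(c,x)$ and $(c',y)$ be true and compatible. Then $(cc')^B$ or $(c'c)^B$ is a subsequence of $\sigma(W)$, and hence of $z_\Gamma$. There are only $B$ runs in $z_\Gamma$, so some run contains both $c$ and $c'$. These letters are therefore not adjacent in $\Gamma$. The first statement now follows from Lemma 9.

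Call $U$ *exceptional* if, for some symbol $x$ of $W$, the word $\sigma(x)$ has a factor of length $q$ over $\Sigma\cup\{\square\}$ whose set of letters from $\Sigma$ is $U$. The word $\sigma(x)$ is a factor of $z$ containing no header, so an occurrence of it meets at most two runs. All factors of length $q$ of one run have the same set of letters. Hence at most $2s$ sets are exceptional.

Let $U$ be independent and not exceptional, and take a run of $(\Gamma,U)$ in $\sigma(W)$. Each occurrence of a symbol in $W$ produces fewer than $q$ positions of this run. Consider every second period of the run. There are $R/2=2B\cdot2^{tq}$ such periods, and no occurrence of a symbol contributes to two of them.

For each of these periods, record which symbol produces each letter of $U$. There are at most $s^q\le2^{tq}$ possible records, so some record $(x_c)_{c\in U}$ is shared by $2B$ periods. The tokens $(c,x_c)$ are true. For $c\ne c'$, taking $x_c$ and $x_{c'}$ alternately from these $2B$ periods exhibits $(x_cx_{c'})^B$ as a subsequence of $W$. Thus $U$ is realised. □

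The two statements of Lemma 10 cannot both hold. To show this, we use a weighted form of the container argument of Kleitman and Winston (1982).

**Lemma 11.** *There is a family of at most $2^{10t^2}$ subsets of $\Sigma$, each of size at most $2q/3$, such that every realised set is contained in one of them.*

*Proof.* Let $X$ be a set of true tokens, and let $X_c$ be its tokens with letter $c$. Suppose that $m\ge q/2$ of the sets $X_c$ are nonempty. For a token $\tau\in X$, let $\rho_c(\tau)$ be the fraction of $X_c$ that is incompatible with $\tau$. We take this fraction to be zero if $X_c$ is empty or $c$ is the letter of $\tau$.

Choose one token uniformly and independently from each nonempty $X_c$. By Lemma 10, more than half of the pairs in the resulting selection are incompatible. On average, a member is therefore incompatible with at least $(m-1)/2$ others. Taking expectations shows that some $\tau\in X$ satisfies

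$$\sum_c\rho_c(\tau)\ge\frac{m-1}{2}\ge\frac q5 .$$

Let $\tau(X)$ be the first such token in a fixed order.

Now let $S$ be a selection of pairwise compatible true tokens. Start with $X$ equal to the set of all true tokens and with $T=\varnothing$. While at least $q/2$ of the sets $X_c$ are nonempty, let $\tau=\tau(X)$ and proceed as follows.

- If $\tau\notin S$, remove $\tau$ from $X$.
- If $\tau\in S$, move $\tau$ from $X$ to $T$, and remove from $X$ all tokens incompatible with $\tau$.

The process terminates, and $S\subseteq X\cup T$ holds throughout. To bound $|T|$, consider

$$\Phi=\sum_{c:\,X_c\ne\varnothing}\bigl(1+\ln|X_c|\bigr).$$

Initially $\Phi\le q(1+\ln s)\le qt$, and $\Phi$ is never negative. Removing a fraction $\rho$ of a nonempty $X_c$ lowers $\Phi$ by at least $\rho$, also when $\rho=1$. Each addition to $T$ thus lowers $\Phi$ by at least $q/5$, so $|T|\le5t$.

At termination, $X\cup T$ has at most $q/2+5t\le2q/3$ different letters, including all letters of $S$. The final set $T$ determines the whole process, because a token examined by the process belongs to $S$ exactly when it belongs to this set. There are at most $(qs+1)^{5t}\le2^{10t^2}$ possibilities for $T$. The resulting sets of letters form the required family. □

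*Proof of Theorem 4.* Property 1 is clear from Construction 6. Exactly one action is applicable in each reachable state that is not a goal state, and none is applicable in the reachable goal state. The unique plan evaluates the circuit on each position in turn, performs the action named by the letter at that position, and then increments the position unless it is the last. Each complete round has $r+2$ actions. Any given action can thus be found by a division and one evaluation of the circuit. This proves property 2.

Suppose that this plan has a first-order macro system of size at most $2^t$. Replace all gate and increment actions by $\varepsilon$ and reduce the system. This gives a system of size $s\le2^t$ for $z$, so the preceding lemmas apply.

Take the family of Lemma 11, and add every independent set of $\Gamma$ that is not realised and has size at most $2q/3$. By Lemma 10, the resulting family $\mathcal C$ has at most $2^{11t^2}$ members. Each member has size at most $2q/3$, and every independent set of size at most $2q/3$ is contained in a member.

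We now build an independent set $U$ in $44t^2$ steps, starting from the empty set. A letter is *available* if it is neither in $U$ nor adjacent to a letter of $U$. At each step, at most $44t^2(40t+1)\le q/6$ letters are unavailable. Every member of $\mathcal C$ therefore omits at least $q/6$ available letters. By averaging, some available letter is omitted by at least a sixth of the members that contain the current $U$. Add this letter to $U$.

At the end, the number of members of $\mathcal C$ that contain $U$ is at most

$$(5/6)^{44t^2}\cdot2^{11t^2}<1 .$$

But $U$ is independent and has size $44t^2\le2q/3$. This contradiction proves property 3. □

## 4. Using First-Order Macro Plans

Although first-order macros are not sufficient for all instances, they are a useful representation when they do apply. We consider access first and verification second.

For a word $w$, let $\mathrm{first}(w)$ list its different symbols in the order of their first occurrences. Define $\mathrm{last}(w)$ correspondingly from last occurrences. The list $\mathrm{first}(\sigma(W))$ can be computed from $\mathrm{first}(W)$ and the lists $\mathrm{first}(\sigma(x))$, by substituting and deleting repetitions. The same holds for $\mathrm{last}$. Both lists can therefore be computed for all patterns in polynomial time.

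### 4.1 Random Access

The usual top-down search for a position can take exponential time. In a body such as $M(M(x))$, it must search the outer occurrence of $M$ and then the inner one. The following proof shows that nearly all such searches can be skipped.

**Theorem 12.** *Given a first-order macro system of size $s$ and a position $i$ in its expansion, both of the following can be computed in time polynomial in $s$ and $\log i$:*

1. *the action at position $i$,*
2. *a first-order macro system for the prefix of length $i$.*

*Proof.* Assume that the system is reduced. For each macro $M$ and each of its parameters $x$, we define a macro $M^{<x}$ with the same parameters. Its pattern is the part of $W_M$ before the first occurrence of $x$. For $\mathrm{cat}(x,y)$, these patterns are $\varepsilon$ and $x$.

For a defined macro, the body of $M^{<x}$ is obtained recursively from the body $e$ of $M$. If $e=x$, put $e^{<x}=\varepsilon$. Otherwise $e=P(e_1,\dots,e_r)$, where $P$ has parameters $y_1,\dots,y_r$. Among the indices $j$ such that $x$ occurs in $e_j$, choose the one for which $y_j$ comes earliest in $\mathrm{first}(W_P)$, and put

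$$e^{<x}=P^{<y_j}(e_1,\dots,e_r)\;e_j^{<x}.$$

The new definitions have total size $O(s^3)$.

For every pattern, compute the number of occurrences of each parameter and the total number of occurrences of actions. This needs only additions and multiplications of natural numbers, so all numbers can be capped at $i$. We can then compute the capped length of the value of any macro from the capped lengths of its arguments.

We use a procedure that receives a macro $M$, the capped lengths of its arguments and a position $k\le i$ in its value $\sigma(W_M)$. If an action of $W_M$ produces that position, then the procedure returns this action. If an occurrence of a parameter $x$ produces it, then the procedure returns $x$ and the corresponding position $k'$ in $\sigma(x)$.

The procedure first uses the macros $M^{<x}$ to test whether position $k$ belongs to the *first* occurrence of some parameter. The capped lengths suffice for this test. If it succeeds, the procedure returns immediately, and we call the invocation *fast*. Every invocation on $\mathrm{cat}$ is fast.

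All other invocations are *slow*. If $M$ is an action, then it is returned. Otherwise the procedure computes the capped lengths at all nodes of the body. It then descends from the root of the body, making one recursive invocation at each node to decide which argument to enter. It stops when it obtains an action or reaches a parameter.

The current position never increases. If a slow invocation returns a parameter $x$, then a complete copy of $\sigma(x)$ precedes the occurrence found. Hence

$$k\ge|\sigma(x)|+k'\ge2k'.$$

If an invocation returns an action, then the whole search ends. There are thus at most $\log_2i+1$ slow invocations at each recursion depth. The depth is at most $s+1$, and each slow invocation directly makes at most $s$ others. This proves (1).

For (2), give names to the values involved. At each slow invocation, define a macro without parameters for the value at each node of the body, using the names already given to the arguments. A fast invocation that returns $x$ skips exactly the value of $M^{<x}$ on its named arguments. The prefix of length $i$ is the concatenation of these skipped words, in order, followed by the action found. Only polynomially many definitions are added. □

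**Corollary 13.** *If a plan has at most exponential length and a first-order macro plan of polynomial size, then it has a polynomial* CRAR.

This extends Theorem 32 of Bäckström and Jonsson (2012), and Theorem 4 shows that the converse is false. Theorem 12 also shows that the lower bound does not depend on the plan being unique.

**Corollary 14.** *There are solvable* STRIPS *instances, computable in time polynomial in $t$, whose reachable states are all reachable from each other and whose first-order macro plans all have size $2^{\Omega(t)}$.*

*Proof.* Add to $\boldsymbol p_t$ an action with empty precondition that restores the initial state. Every plan for the new instance has the plan $\omega$ for $\boldsymbol p_t$ as a suffix. Reversing all concatenations shows that Theorem 12(2) also holds for suffixes. A macro plan of size $s$ thus gives a system for $\omega$ of size polynomial in $s$ and $t$. By Theorem 4, this size exceeds $2^t$ for large $t$. □

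### 4.2 Verification

The next result puts no restriction on the length of the expansion.

**Theorem 15.** *It is* co**NP***-complete to decide whether a given first-order macro system is a macro plan for a given* STRIPS *instance.*

*Proof.* Put an artificial action before the expansion whose postcondition specifies the whole initial state. Put another after it whose precondition is the goal. Then reduce the system.

An action *mentions* an atom if the atom occurs in its precondition or postcondition. It then *leaves* the value given by its postcondition, or by its precondition if the postcondition gives none. A *flaw* is a factor $aub$ such that, for some atom $v$,

- the actions $a$ and $b$ mention $v$ and no action of $u$ does, and
- the precondition of $b$ contradicts the value of $v$ that $a$ leaves.

A plan has no flaw. If the sequence is not a plan, then its first violated precondition gives a flaw.

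By Lemma 3, any flaw is new at some call $\mathrm{cat}(w,w')$. Then $a$ is the last action of $w$ that mentions $v$, and $b$ is the first such action of $w'$. Conversely, such a contradictory pair at any call of $\mathrm{cat}$ gives a flaw in the expansion. We can guess a branch of the call tree, maintain the lists $\mathrm{first}$ and $\mathrm{last}$ of the arguments along it, and test for such a pair at its end. This takes polynomial time, so the problem is in co**NP**.

For hardness, take a 3SAT formula with $n$ variables and $m$ clauses. Use one atom $v$, an empty initial state, an empty goal and the actions

$$a\colon\varnothing\Rightarrow\{v\},\qquad d\colon\varnothing\Rightarrow\{\overline v\},\qquad b\colon\{v\}\Rightarrow\{v\}.$$

With $\vec x=(x_1,\dots,x_m)$, define

$$F_n(\vec x)=d\,x_1\cdots x_m\,b,\qquad F_{i-1}(\vec x)=F_i(\vec x^{\,i,0})\,F_i(\vec x^{\,i,1})\quad(i=n,\dots,1).$$

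Here $\vec x^{\,i,\beta}$ is obtained by replacing $x_j$ by $\varepsilon$ whenever giving variable $i$ the value $\beta$ satisfies clause $j$. The value of $F_0(a,\dots,a)$ consists of one word $da^kb$ for each assignment, where $k$ is the number of clauses it falsifies. This is a plan exactly when the formula is unsatisfiable. □

**Corollary 16.** *Let $X$ be a class of* STRIPS *instances for which plan existence is* **PSPACE***-hard. If all solvable instances in $X$ have first-order macro plans of polynomial size, then $\mathbf{PSPACE}=\boldsymbol\Sigma_2^p$.*

*Proof.* Guess a macro plan and verify it with a co**NP** oracle. □

This applies, for example, to reversible instances, for which plan existence is **PSPACE**-complete (Jonsson, Haslum, & Bäckström, 2000, Theorem 18).

## 5. Representing Plans with Second-Order Macros

The lower bound disappears once the name of a macro can be passed as an argument.

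**Theorem 17.** *There is a polynomial-time algorithm that, given a solvable* STRIPS *instance, outputs a second-order macro system whose expansion is an optimal plan. Only two macro names are ever passed as arguments.*

*Proof.* Define $\mathrm{keep}(y)=y$ and $\mathrm{drop}(y)=\varepsilon$. Represent true by the pair $\mathbf1=(\mathrm{keep},\mathrm{drop})$ and false by $\mathbf0=(\mathrm{drop},\mathrm{keep})$.

For a quantified Boolean formula $\varphi$, we define a macro $T_\varphi(\vec b;y,y')$. It has a pair of macro parameters for each free variable. Its value is $y$ if $\varphi$ holds and $y'$ otherwise. For a variable represented by $(F,F')$, the body is $F(y)F'(y')$. The other cases are

$$\begin{aligned}
T_{\neg\varphi}(\vec b;y,y')&=T_\varphi(\vec b;y',y),\\
T_{\varphi\wedge\psi}(\vec b;y,y')&=T_\varphi\bigl(\vec b;T_\psi(\vec b;y,y'),y'\bigr),\\
T_{\exists v\,\varphi}(\vec b;y,y')&=T_\varphi\bigl(\vec b,\mathbf1;y,T_\varphi(\vec b,\mathbf0;y,y')\bigr),
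\end{aligned}$$

where each macro receives the pairs for its own free variables. There is one definition per subformula, so the total size is polynomial.

Let the instance have $m$ atoms, and let $\omega$ be its lexicographically first optimal plan. Then $|\omega|<2^m$. The distance from a state to the goal is computable in polynomial space. We can therefore follow $\omega$ in polynomial space, by always taking the first action that decreases this distance.

A polynomial-space predicate on $m$ given bits can be expressed by a quantified Boolean formula with these bits as free variables, constructible in polynomial time (Stockmeyer & Meyer, 1973). For each action $a$, let $\varphi_a$ express that $\omega$ has action $a$ at the position given by these bits. If the actions are $a_1,\dots,a_k$, define

$$\begin{aligned}
E_m(\vec b)&=T_{\varphi_{a_1}}(\vec b;a_1,\varepsilon)\cdots T_{\varphi_{a_k}}(\vec b;a_k,\varepsilon),\\
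E_{j}(\vec b)&=E_{j+1}(\vec b,\mathbf0)\,E_{j+1}(\vec b,\mathbf1)\qquad(j=m-1,\dots,0).
\end{aligned}$$

Here $E_j$ takes $j$ pairs. The value of $E_0$ is $\omega$. □

This theorem does not make planning easier. For a closed formula $\varphi$, the value of $T_\varphi(a,b)$ is $a$ if $\varphi$ is true and $b$ otherwise. Finding the first action of a second-order macro plan is thus **PSPACE**-hard.

A different small extension has the same power. Let $e[j]$ denote the $j$th action of the value of $e$, or $\varepsilon$ if there is none.

**Theorem 18.** *If first-order macros may use the operations $e[1]$ and $e[2]$, then a macro plan that expands to an optimal plan can be computed in polynomial time for every solvable* STRIPS *instance.*

*Proof.* Put the formulas $\varphi_a$ in negation normal form. When evaluating $\varphi_a$, represent true by $a$ and false by $\varepsilon$, and pass each variable together with its negation. Disjunction is $(xy)[1]$ and conjunction is $(xy)[2]$. A quantifier is a disjunction or conjunction of two calls. This gives a macro whose value is $a$ if $\varphi_a$ holds and $\varepsilon$ otherwise. Define $E_j$ as before, but with one pair of parameters for each bit and each action. □

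## 6. Discussion

We relate first-order macros to other ways of structuring plans, review the closest earlier work, and close with what remains open.

### 6.1 Loops and Object Parameters

Bäckström and Jonsson (2012, Section 7.3) suggest loops as a means of explaining long plans. Consider a loop with a fixed iteration count whose body assigns concatenations of actions and variables to $r$ sequence variables. If $M_{i,j}$ gives the value of variable $j$ after $2^i$ iterations, then

$$M_{i+1,j}(\vec x)=M_{i,j}\bigl(M_{i,1}(\vec x),\dots,M_{i,r}(\vec x)\bigr).$$

Nested loops of this kind, with their counts written in binary, therefore have first-order systems of polynomial size.

Macros in practical planners usually have objects as parameters (Botea, Enzenberger, Müller, & Schaeffer, 2005). Suppose that the action schemas have bounded arity. We can then give each macro one sequence parameter for every schema and every tuple of its object parameters and constants. This translates an acyclic hierarchy of such macros into a first-order system with polynomial overhead. Theorem 4 thus applies to both formalisms.

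### 6.2 Additional Related Work

The closest work in planning is on automaton plans (Bäckström, Jonsson, & Jonsson, 2014). These extend macros with parameters and branching, and they were proved more expressive than ordinary macros. An automaton can inspect its argument, whereas a first-order macro cannot, and we make no claim about that model.

First-order systems are the acyclic, deterministic case of the macro grammars of Fischer (1968). Lohrey and Maneth (2006) study algorithms for the corresponding tree grammars, including grammars that copy parameters. Navarro and Urbina (2021) use iterated substitutions to compress words beyond the bounds given by counting factors. Kobayashi, Matsuda, Shinohara, and Yaguchi (2012) propose higher-order functional programs as compressed data. We know of no earlier unconditional superpolynomial lower bound for first-order macro systems on words whose letters are computable in time polynomial in the logarithm of their length.

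Several ingredients of our proofs have earlier sources. The counting in Lemma 9 follows the lower bound for universal graphs by Moon (1965), and Lemma 11 adapts the method of Kleitman and Winston (1982). The halving argument in Theorem 12 is related to the heavy paths used by Bille et al. (2011) for ordinary grammars. Evaluating quantified formulas with functional parameters, as in Theorem 17, is a standard technique in the typed lambda calculus (see Mairson, 1992).

### 6.3 Conclusions and Open Questions

Two is the least order at which macros give polynomial-size plans for all solvable STRIPS instances. For action sequences of at most exponential length and representations of polynomial size, we have

$$\text{ordinary macros}\ \subsetneq\ \text{first-order macros}\ \subsetneq\ \text{CRAR}\ \subseteq\ \text{second-order macros}.$$

Both separations are unconditional. The last inclusion follows from the proof of Theorem 17, which only needs each action to be computable in polynomial space from a polynomial-size description. Our results do not address whether every solvable instance has a compact representation with efficient sequential access.

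Three questions remain. First, the constant $c$ in our bound is small, and we have not proved a bound of $2^{\Omega(m)}$ for instances with $m$ atoms. Second, the proof distinguishes a growing number of actions. We do not know whether a similar bound holds when the actions are grouped into a constant number of classes and only the sequence of classes must be represented. Third, Corollary 16 is conditional for reversible instances. A plan that can undo its steps can create alternations freely, so an unconditional bound for that case appears to need a different invariant.
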